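# Information loss for the reaction term in the sampled semi-linear heat equation under small diffusivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information on the reaction intensity is lost when a one-dimensional semi-linear stochastic heat equation with small known diffusivity $\nu$ is observed only on a given subset of space-time. The noise is additive and white. The non-linearity is known, $C^1$, Lipschitz and of at least linear growth. Up to constant factors and an additive term of order $\nu^{1/2}$, the lost fraction of the Fisher information equals the mean truncated parabolic distance to the observed set plus a contribution of the final time. An equidistant grid therefore attains the efficiency of full observation if and only if its mesh sizes satisfy $\delta_t\to0$ and $\delta_y=o(\nu^{1/2})$. Any number of points of larger order than $\nu^{-1/2}$ suffices, whereas the conditions of Gaudlitz and Reiß call for more than $\nu^{-4}$. No deterministic placement of $O(\nu^{-1/2})$ points suffices. The proofs combine a stopping decomposition of space-time, perturbations that the data cannot see, and a conditional Gaussian Poincaré inequality.

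*MSC:* 60H15, 62F12, 62B10. *Keywords:* Discrete observations, Fisher information, efficiency, Poincaré inequality, sampling design.

## 1. Introduction

### 1.1. Overview

Likelihood methods for stochastic partial differential equations (SPDEs) use the entire solution field, while experiments record it at finitely many points. We study the cost of this restriction for
$$
\mathrm dX_t=\nu\Delta X_t\,\mathrm dt+\vartheta f(X_t)\,\mathrm dt+\mathrm dW_t,\qquad t\in[0,1],\quad X_0=0, \tag{1.1}
$$
on $(0,1)$, with Dirichlet boundary conditions and space-time white noise. The diffusivity $\nu$ and the function $f$ are known, and $\vartheta$ is to be estimated.

Gaudlitz and Reiß [11] proved that the maximum-likelihood estimator (MLE) from full observations is efficient as $\nu\to0$, with rate $\nu^{1/4}$ for Lipschitz $f$ of linear growth. By their Theorem 3.15 and the example following it, a discretised version has the same asymptotics when $\delta_t\sim\nu^{1+\varepsilon}$ and $\delta_y\sim\nu^{3+\varepsilon'}$, for suitable small $\varepsilon,\varepsilon'>0$. This amounts to more than $\nu^{-4}$ observations. They leave minimal mesh conditions aside.

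Later work on the reaction function over a fixed time horizon [10, 1] assumes continuous observations. Sufficient mesh conditions are known for non-parametric estimation over long times [15], for discretely sampled Fourier modes [4], and for a linear equation with small diffusivity in two dimensions [19]. The information bounds of [14] for grids and of [18] for noisy data concern linear equations. For scalar diffusions, the loss caused by sampling was studied in [5]. We know of no necessary and sufficient sampling condition for efficiency in the non-linear model (1.1).

We work under the Lipschitz and growth conditions of Assumption 1.1. Theorem 2.1 then gives the order of the lost Fisher information, up to a bounded additive term, for *every* deterministic observation set $D$. The answer is an explicit geometric quantity $\gamma(D)$, which for an equidistant grid is of order
$$
\delta_t^{1/2}+\min(1,\delta_y/\sqrt\nu).
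$$
Theorem 2.3 shows that $\gamma(D)$ is also the order of the relative excess in the minimax risk, as long as it is small and exceeds a multiple of $\nu^{1/4}$. Corollary 2.4 characterises the designs that permit efficient estimation. In particular, the time step may tend to zero arbitrarily slowly. The time-discretised MLE of [11] cannot achieve this: in a linear example it needs $\delta_t=O(\nu^{1/2})$ merely to keep the rate (Proposition 3.2).

There are two main difficulties. The likelihood of the sampled field is not explicit. Moreover, $X$ has size $\nu^{-1/4}$, so on the natural scale of the solution $f'$ need not have a modulus of continuity that is uniform in $\nu$. None of our estimates uses such a modulus.

Subsection 1.2 fixes the setting. Section 2 states the main results and explains the major steps of the proof. Section 3 treats a fixed budget of observations and the discretised MLE. Detailed proofs are in Appendices A–D.

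### 1.2. Setting and guiding example

Let $\nu\in(0,1]$ and let $\vartheta$ range over a compact interval $\Theta$ with non-empty interior.

**1.1 Assumption.** *$f\in C^1(\mathbb R)$, and there are $K,d>0$ and $b\ge0$ with*
$$
\|f'\|_\infty\le K,\qquad |f(0)|\le b,\qquad |f(v)|\ge d|v|-b\quad(v\in\mathbb R).
$$

This includes the non-linearities for which the guiding example of [11] is shown to have rate $\nu^{1/4}$. Constants $c,C>0$, and those implied by $\lesssim$, depend only on $K,d,b,\Theta$ and on the order of any moment involved. We write $u\sim v$ for $u\lesssim v\lesssim u$.

Equation (1.1) has a unique continuous mild solution, with law $\mathrm P_\vartheta$. These laws are equivalent, and $\mathrm{dP}_\vartheta/\mathrm{dP}_0=\exp(\vartheta A-\vartheta^2J/2)$, where
$$
A=\int_0^1\langle f(X_t),\mathrm dX_t-\nu\Delta X_t\,\mathrm dt\rangle,\qquad J=\int_0^1\|f(X_t)\|^2\,\mathrm dt;
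$$
see Lemma 2.1 of [11] and its proof. The MLE is $\hat\vartheta=A/J$. Under $\mathrm P_\vartheta$ the score $M_\vartheta=A-\vartheta J$ equals $\int_0^1\langle f(X_t),\mathrm dW_t\rangle$. The Fisher information is $I(\vartheta)=\mathrm E_\vartheta[M_\vartheta^2]=\mathrm E_\vartheta[J]$.

A *design* is a deterministic set $D\subset[0,1]^2$. It provides the data $\mathcal G_D=\sigma(X_t(y):(t,y)\in D)$, whose score is $\mathrm E_\vartheta[M_\vartheta\mid\mathcal G_D]$. The variance of this score is the Fisher information $I_D(\vartheta)$ of the design. Hence
$$
I(\vartheta)-I_D(\vartheta)=\min_{Y\in L^2(\mathcal G_D)}\mathrm E_\vartheta[(M_\vartheta-Y)^2]. \tag{1.2}
$$

**1.2 Definition.** Set
$$
\rho_D(t,y)=1\wedge\inf_{(t',y')\in D}\Big(|t-t'|^{1/2}+\frac{|y-y'|}{\sqrt\nu}\Big),\qquad \omega(y)=1\wedge\frac{y\wedge(1-y)}{\sqrt\nu}.
$$
The *mean gap* of $D$ is
$$
\gamma(D)=\int_0^1\!\!\int_0^1\rho_D(t,y)\,\mathrm dy\,\mathrm dt+\int_0^1\rho_D(1,y)^2\,\omega(y)\,\mathrm dy .
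$$

**Example (Grids).** Our guiding example is $D=\{t_k\}\times\{y_l\}$, where $0=t_0<\dots<t_m=1$ and $0=y_0<\dots<y_{m'}=1$.

**1.3 Lemma.** *For a grid,*
$$
\gamma(D)\sim\sum_k(t_{k+1}-t_k)^{3/2}+\sum_l(y_{l+1}-y_l)\Big(1\wedge\frac{y_{l+1}-y_l}{\sqrt\nu}\Big).
$$
*In the equidistant case, $\gamma(D)\sim\delta_t^{1/2}+(1\wedge\delta_y/\sqrt\nu)$.*

## 2. Main results

### 2.1. The loss of information

**2.1 Theorem.** *Grant Assumption 1.1. For all $\nu\in(0,1]$, $\vartheta\in\Theta$ and $D\subset[0,1]^2$,*
$$
c\,\nu^{-1/2}\gamma(D)-Cb^2\;\le\; I(\vartheta)-I_D(\vartheta)\;\le\; C\nu^{-1/2}\gamma(D)+Cb^2 .
$$
*Moreover, $I(\vartheta)\sim\nu^{-1/2}$ for all sufficiently small $\nu$.*

**2.2 Remark.**

(i) If $b=0$, as for $f(v)=-(2v+\sin v)$, then $1-I_D/I\sim\gamma(D)$ without any remainder.

(ii) Both terms of $\gamma(D)$ are needed. An interruption of the recording for a time $\varepsilon$ gives $\gamma(D)\sim\varepsilon^{3/2}$. Ending the recording at time $1-\varepsilon$ gives $\gamma(D)\sim\varepsilon$.

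(iii) The proofs use that $\Delta$ is a local operator. They do not cover the fractional Laplacians considered in [11].

### 2.2. Construction of the estimator and its risk

Let $D$ be finite and $n=\lceil\nu^{-1/2}\rceil$. For $j=0,\dots,n$ introduce the hat functions and strips
$$
\chi_j(y)=(1-|ny-j|)_+,\qquad B_j=\{(t,y)\in[0,1]^2:|ny-j|\le2\}.
$$
Inserting the weight $\chi_j$ into the integrals that define $A$ and $J$ gives variables $A_j,J_j$ with sums $A,J$. We predict them from nearby data under the *Gaussian* law $\mathrm P_0$:
$$
\hat A_j=\mathrm E_0[A_j\mid\mathcal G_{D\cap B_j}],\quad \hat J_j=\mathrm E_0[J_j\mid\mathcal G_{D\cap B_j}],\qquad \hat A=\sum_j\hat A_j,\quad\hat J=\sum_j\hat J_j .
$$
The predicted score is biased, so we recentre it:
$$
Z(\tau)=\hat A-\tau\hat J-\beta(\tau),\qquad\beta(\tau)=\mathrm E_\tau[\hat A-\tau\hat J].
$$
Our estimator $\tilde\vartheta$ is the smallest minimiser of $|Z|$ over $\Theta$. Compensating a discretised score in this way is familiar for diffusions [2]. The function $\beta$ is determined by the model and the design. We do not discuss its numerical evaluation.

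Define the normalised minimax risk by
$$
\mathcal R(D)=\inf_T\sup_{\vartheta\in\Theta}I(\vartheta)\,\mathrm E_\vartheta[(T-\vartheta)^2],
$$
where $T$ runs over all $\mathcal G_D$-measurable estimators.

**2.3 Theorem.** *Grant Assumption 1.1. There are constants $\nu_0,\gamma_0>0$ such that the following holds for $\nu\le\nu_0$.*

*(a) Every design satisfies $\mathcal R(D)\ge1+c\,\gamma(D)-C\nu^{1/2}$.*

*(b) If $D$ is finite and $\gamma(D)\le\gamma_0$, then*
$$
\sup_{\vartheta\in\Theta}I(\vartheta)\,\mathrm E_\vartheta[(\tilde\vartheta-\vartheta)^2]\le1+C\gamma(D)+C\nu^{1/4}.
$$

*(c) Along designs as in (b), and for $\vartheta$ in the interior of $\Theta$,*
$$
\tilde\vartheta-\hat\vartheta=O_{\mathrm P_\vartheta}\big(\nu^{1/4}(\gamma(D)+\nu)^{1/2}\big),\qquad\nu\to0 .
$$

### 2.3. Efficiency

**2.4 Corollary.** *Grant Assumption 1.1. Let $D_\nu$ be finite designs and let $\vartheta$ be an interior point of $\Theta$. As $\nu\to0$, the following are equivalent:*

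*(i) $\int_0^1\int_0^1\rho_{D_\nu}\,\mathrm dy\,\mathrm dt\to0$;*

*(ii) $I_{D_\nu}(\vartheta)/I(\vartheta)\to1$;*

*(iii) $\mathcal R(D_\nu)\to1$;*

*(iv) some $\mathcal G_{D_\nu}$-measurable estimators $T_\nu$ satisfy $T_\nu-\hat\vartheta=o_{\mathrm P_\vartheta}(\nu^{1/4})$.*

*In this case (iv) holds for $\tilde\vartheta$, and $\hat J^{1/2}(\tilde\vartheta-\vartheta)\xrightarrow{d}N(0,1)$.*

**Example (continued).** Property (iv) is the conclusion of Theorem 3.15 in [11]. On equidistant grids, some estimator achieves it if and only if
$$
\delta_t\to0\qquad\text{and}\qquad\delta_y=o(\nu^{1/2}).
$$
No relation between $\delta_t$ and $\delta_y$ is required. If $\delta_t$ and $\delta_y/\sqrt\nu$ only stay below a small constant, $\tilde\vartheta$ still has rate $\nu^{1/4}$.

### 2.4. Major steps in the proof of Theorem 2.1

Assumption 1.1 is in force for the rest of this section, and $D$ is finite until Subsection 2.4.4.

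#### 2.4.1. Rescaling and stopping boxes

As in [10], we pass to a growing domain. Put $\ell=\nu^{-1/2}$, $\mathcal O=[0,1]\times[0,\ell]$ and
$$
U(t,x)=\nu^{1/4}X_t(\sqrt\nu x),\qquad g(u)=\nu^{1/4}f(\nu^{-1/4}u),\qquad L=\partial_t-\partial_x^2 .
$$
Then $LU=\vartheta g(U)+\xi$ for a white noise $\xi$ on $\mathcal O$. The function $g$ satisfies Assumption 1.1 with $b_\nu=\nu^{1/4}b$ in place of $b$.

From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal O)$, and $\|\cdot\|_p$ is the $L^p$-norm of a random variable. We write $\xi(h)$ for the Itô integral of an adapted field $h$. Thus $M_\vartheta=\xi(g(U))$ and $J=\|g(U)\|^2$. The objects $D,\rho_D,\omega,\chi_j,B_j$ are transported to $\mathcal O$ without change of name. For $z=(t,x)$ and $z'=(t',x')$ let
$$
|z-z'|=|t-t'|^{1/2}+|x-x'|,\qquad s(z)=\min(\sqrt t,x,\ell-x).
$$

Let $\lambda=\ell/n\in(1/2,1]$. The *boxes of size one* are $[0,1]\times[(j-1)\lambda,j\lambda]$, $j=1,\dots,n$. A box $Q$ of size $r_Q$ has duration $r_Q^2$ and width $\lambda r_Q$. It splits into eight closed boxes of size $r_Q/2$.

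Start from the boxes of size one, and keep splitting a box $Q$ whenever all its sub-boxes of size $r_Q/8$ meet $D$. Since $D$ is finite, the procedure stops at a finite tiling $\mathcal Q$ of $\mathcal O$. Such Calderón–Zygmund decompositions are a standard tool for interpolation from finite sets [8].

Call a box *terminal* if it touches the line $t=1$. Run the procedure a second time, now ignoring all boxes and sub-boxes that are not terminal. This gives a family $\mathcal Q^*$ whose edges $E_Q$ at $t=1$ tile $[0,\ell]$. Put $\omega_Q=\max_{E_Q}\omega$.

**2.5 Lemma.**

*(a) Each $Q$ in $\mathcal Q$ or $\mathcal Q^*$ contains a box $Q^\circ$ of size $r_Q/8$ that misses $D$. For the family $\mathcal Q^*$, this box is terminal.*

*(b) If such a $Q$ has $r_Q<1$, it contains two points of $D$ whose spatial coordinates differ by at least half its width.*

*(c) $\sum_{\mathcal Q}r_Q^4+\sum_{\mathcal Q^*}r_Q^3\omega_Q\sim\ell\gamma(D)$.*

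#### 2.4.2. Invisible perturbations

Changing the field inside $Q^\circ$ does not change the data. Each such change therefore produces a variable orthogonal to $L^2(\mathcal G_D)$. The work lies in making this variable correlate with the score.

**2.6 Lemma.** *For each $Q\in\mathcal Q$ with $r_Q\ge32b_\nu^2$ there is an adapted field $h_Q$, supported in $Q$, such that*
$$
\mathrm E_\vartheta\|h_Q\|^2\le1,\qquad\mathrm E_\vartheta[\xi(h_Q)\mid\mathcal G_D]=0,\qquad\big(\mathrm E_\vartheta\langle g(U),h_Q\rangle\big)^2\gtrsim r_Q^4 .
$$
*The same holds for the family $\mathcal Q^*$, with $r_Q^3\omega_Q$ in place of $r_Q^4$.*

#### 2.4.3. Conditional Poincaré inequality and mixing

For the upper bound we first work in one strip and under $\mathrm P_0$. Each strip consists of at most four boxes of size one. Define
$$
e_j=\sum_{Q\in\mathcal Q,\,Q\subset B_j}r_Q^4+\sum_{Q\in\mathcal Q^*,\,Q\subset B_j}r_Q^3\omega_Q+b_\nu^2\mathbf 1_{\{j=0\text{ or }j=n\}} .
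$$

**2.7 Lemma.** *Under $\mathrm P_0$, for every $p\ge2$, $\;\|A_j-\hat A_j\|_p^2+\|J_j-\hat J_j\|_p^2\lesssim e_j$.*

For $\vartheta\ne0$ the laws $\mathrm P_\vartheta$ and $\mathrm P_0$ separate as $\nu\to0$, but they remain comparable on each strip. Call a variable *$j$-local* if it is almost surely a function of $U|_{B_j}$. The variables $J_j,\hat A_j,\hat J_j$ are $j$-local. So is $A_j$: under $\mathrm P_0$ it equals $\xi(\chi_jg(U))$, and the noise inside $B_j$ is the distribution $LU$.

**2.8 Lemma.** *Let $\vartheta\in\Theta$.*

*(a) There is a constant $a>1$ such that $\|Y\|_{L^p(\mathrm P_\vartheta)}\lesssim\|Y\|_{L^{ap}(\mathrm P_0)}$ for all $j$-local $Y$ and $p\ge1$.*

*(b) If each $Y_j$ is $j$-local, then $\operatorname{Var}_\vartheta(\sum_jY_j)\lesssim\sum_j\|Y_j\|_{L^4(\mathrm P_\vartheta)}^2$.*

*(c) Let $k\in\{2,3,4\}$. Let each of $Y^{(1)},\dots,Y^{(k)}$ be a sum over $j$ of $j$-local variables which, under $\mathrm P_\vartheta$, are centred and have moments of every order bounded by constants. Then $|\mathrm E_\vartheta[Y^{(1)}\cdots Y^{(k)}]|\lesssim\ell^{\lfloor k/2\rfloor}$.*

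#### 2.4.4. Proof of Theorem 2.1

Suppose first that $D$ is finite. Within each of the two families, the variables $\xi(h_Q)$ of Lemma 2.6 are mutually orthogonal, because the boxes do not overlap. They are also orthogonal to $L^2(\mathcal G_D)$. By (1.2), Bessel's inequality and Itô's isometry,
$$
I(\vartheta)-I_D(\vartheta)\ge\sum_Q\big(\mathrm E_\vartheta\langle g(U),h_Q\rangle\big)^2
$$
for either family. Since $\sum_{\mathcal Q}r_Q^3\lesssim\ell$ and $\sum_{\mathcal Q^*}r_Q\lesssim\ell$, the omitted boxes with $r_Q<32b_\nu^2$ contribute at most $Cb_\nu^2\ell=Cb^2$ to the sums in Lemma 2.5(c). Adding the two inequalities proves the lower bound.

Lemmas 2.7, 2.8(a),(b) and 2.5(c) give
$$
\operatorname{Var}_\vartheta(\hat A-A)+\operatorname{Var}_\vartheta(\hat J-J)\lesssim\sum_je_j\lesssim\ell\gamma(D)+b_\nu^2. \tag{2.1}
$$
The choice $Y=Z(\vartheta)$ in (1.2) now proves the upper bound.

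For general $D$, take finite sets $D_i$ increasing to a dense subset of $D$. Then $\gamma(D_i)\to\gamma(D)$ by monotone convergence. Continuity of the field and martingale convergence give $I_{D_i}\to I_D$. Finally, $D=\emptyset$ has $I_D=0$ and $1\le\gamma(D)\le2$, which yields the order of $I(\vartheta)$. ∎

## 3. Particular observation schemes

### 3.1. A fixed number of observations

**3.1 Proposition.** *For $N\ge1$,*
$$
\inf_{|D|\le N}\gamma(D)\sim1\wedge(N\sqrt\nu)^{-1/3}.
$$
*For $N\sqrt\nu\ge9$ this order is attained by an equidistant grid with $\delta_y^2\sim\nu\delta_t$. Under Assumption 1.1, designs with at most $N_\nu$ points and the properties in Corollary 2.4 therefore exist if and only if $N_\nu\sqrt\nu\to\infty$.*

### 3.2. The discretised MLE

With $t_k=k\delta$ and $\delta=1/m\le1/2$, the time-discretised estimator (3.3) of [11] is
$$
\hat\vartheta^{\rm disc}=\frac{\sum_{k=1}^{m-1}\langle f(X_{t_k}),X_{t_{k+1}}-e^{\nu\delta\Delta}X_{t_k}\rangle_{L^2(0,1)}}{\delta\sum_{k=1}^{m-1}\|f(X_{t_k})\|_{L^2(0,1)}^2}.
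$$
Although it uses complete spatial profiles, it does not reach the threshold of Corollary 2.4.

**3.2 Proposition.** *Let $f(v)=v$ and $\vartheta<0$. If $\hat\vartheta^{\rm disc}-\vartheta=O_{\mathrm P_\vartheta}(\nu^{1/4})$ as $\nu\to0$, then $\delta=O(\nu^{1/2})$.*

## Appendix A: Proofs for Section 1

*Proof of Lemma 1.3.* For a grid,
$$
\rho_D(t,y)\sim\operatorname{dist}(t,\{t_k\})^{1/2}+\big(1\wedge\nu^{-1/2}\operatorname{dist}(y,\{y_l\})\big).
$$
Integration over the cells gives the two sums. At $t=1$ the first summand vanishes, so the terminal term of $\gamma(D)$ is bounded by the spatial sum. ∎

## Appendix B: Proofs for Section 2

Let $(S_t)$ be the Dirichlet heat semi-group on $(0,\ell)$. Write $Gh$ for the solution of $Lu=h$ with zero initial and boundary values, and define its kernel by $Gh(z)=\langle G_z,h\rangle$. The linear part of the solution is $\bar U(z)=\xi(G_z)$, so that $U=\vartheta Gg(U)+\bar U$. For adapted $h$ put $\mathcal E(h)=\exp(-\xi(h)-\|h\|^2/2)$. The auxiliary facts used below are collected in Appendix D.

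### B.1. Proof of Lemma 2.5

Part (a) is the stopping rule. If $r_Q<1$, the parent of $Q$ was split. Hence $D$ meets both the leftmost and the rightmost spatial quarter of $Q$, which is (b).

By (b) and $\rho_D\le1$, we have $\rho_D\lesssim r_Q$ on $Q$. For $Q\in\mathcal Q$ we also have $\rho_D\gtrsim r_Q$ on the central part of $Q^\circ$. Thus $\int_Q\rho_D\sim r_Q^4$.

For $Q\in\mathcal Q^*$ we have $\rho_D(1,\cdot)\gtrsim r_Q$ on the middle half of $E_{Q^\circ}$. This interval keeps distance $|E_Q|/32$ from the endpoints of $E_Q$. Since $\omega$ is concave and non-negative,
$$
\omega\ge\omega_Q/32\quad\text{on the middle half of }E_{Q^\circ}. \tag{B.1}
$$
Thus $\int_{E_Q}\rho_D(1,x)^2\omega(x)\,\mathrm dx\sim r_Q^3\omega_Q$. Summation gives (c). ∎

### B.2. Proof of Lemma 2.6

We work under $\mathrm P_\vartheta$. Two parameters $\Gamma\ge1$ and $\varepsilon\in(0,1/2]$ are fixed in Step 4. Until then, constants do not depend on them.

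**Step 1: An unobserved rectangle.** Put $r=\varepsilon r_Q/32$. For $Q\in\mathcal Q$ let $(t_0,x_0)$ be the centre of $Q^\circ$. For $Q\in\mathcal Q^*$ let $x_0$ be the midpoint of $E_{Q^\circ}$ and $t_0=1-r^2$. Write $s=s(t_0,x_0)$. In both cases
$$
H:=(t_0,t_0+r^2]\times(x_0-r,x_0+r)\subset Q^\circ,\qquad s\ge r_Q/32\ge b_\nu^2,\qquad r\le\varepsilon s\le\varepsilon .
$$
For $Q\in\mathcal Q^*$, (B.1) also gives $s\ge\omega_Q/64$. By Lemma D.1(a), $\mathrm E|U(z)|\lesssim s^{1/2}$ on $H$.

Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. Let $\Upsilon$ solve $L\Upsilon=0$ on the whole line with $\Upsilon(0,\cdot)=\varphi$. Choose a test function $\Psi$ as follows.

- For $\mathcal Q$, fix $\Psi\in C_c^\infty((0,1)\times(-1,1))$ with $\int\Upsilon L\Psi=1$. This is possible because $\int\Upsilon L\Psi=-2\int\Upsilon_{xx}\Psi$, and $\Upsilon(t,\cdot)$ is analytic and not affine for $t>0$.
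- For $\mathcal Q^*$, fix $\Psi\in C_c^\infty((0,1]\times(-1,1))$ with $\int L\Psi=\int\Psi(1,x)\,\mathrm dx=1$.

Define
$$
\psi(t,x)=r^{1/2}\Psi\Big(\frac{t-t_0}{r^2},\frac{x-x_0}r\Big),\qquad v(t,x)=r^{1/2}\Upsilon\Big(\frac{t-t_0}{r^2},\frac{x-x_0}r\Big).
$$
Then $\psi$ is supported in $H$, and $0\le v\le r^{1/2}$. By scaling,
$$
\|\psi\|+\|L\psi\|\lesssim1,\qquad\|L\psi\|_{L^1}\lesssim r^{3/2},\qquad\|\psi\|_{L^1}\lesssim r^{7/2}.
$$

**Step 2: Orthogonality to the data.** Let $\zeta$ be bounded and $\mathcal F_{t_0}$-measurable, where $(\mathcal F_t)$ is the filtration of the noise. Put
$$
h=\zeta\,(L\psi-\vartheta g'(U)\psi).
$$
For $\eta>0$, the field $U+\eta\zeta\psi$ solves the equation with noise $\xi+h^\eta$, where
$$
h^\eta=\eta\zeta L\psi-\vartheta\big(g(U+\eta\zeta\psi)-g(U)\big).
$$
This field agrees with $U$ on $D$. Lemma D.2 therefore gives $\mathrm E[\Phi\,(1-\mathcal E(h^\eta))]=0$ for every bounded $\mathcal G_D$-measurable $\Phi$.

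As $\eta\to0$, we have $h^\eta/\eta\to h$ pointwise and boundedly. Hence $(1-\mathcal E(h^\eta))/\eta\to\xi(h)$ in $L^1$, and $\mathrm E[\xi(h)\mid\mathcal G_D]=0$. Since $\mathrm E\|h\|^2\lesssim\mathrm E\zeta^2$, this extends to $\zeta\in L^2(\mathcal F_{t_0})$.

We take $\zeta=Y/\|Y\|_2$ with $Y=\mathrm E[\langle g(U),L\psi\rangle\mid\mathcal F_{t_0}]$. Step 4 shows that $Y\neq0$. Then
$$
\mathrm E\|h\|^2\lesssim1,\qquad\mathrm E\langle g(U),h\rangle\ge\|Y\|_2-Cr^{7/2}. \tag{B.2}
$$

**Step 3: Shifting the state at time $t_0$.** For $a\in\{r,s\}$ let $w_a(x)=a^{1/2}\varphi((x-x_0)/a)$. For $\sigma\in[0,\Gamma]$ and $\tau\in\{0,1\}$ put $w=\sigma w_s+\tau w_r$. Let $U^w$ be the solution restarted at time $t_0$ from $U(t_0,\cdot)+w$, with the same noise.

The shift $w$ can be produced at bounded cost. On $[0,t_0]$ set
$$
\tilde w_a(t,x)=\big(1-(t_0-t)/a^2\big)_+w_a(x),\qquad\tilde w=\sigma\tilde w_s+\tau\tilde w_r .
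$$
Because $a\le s$, these functions have zero initial and boundary values. The field $U+\tilde w$ solves the equation on $[0,t_0]$ with noise $\xi+k$, where
$$
k=\big(L\tilde w-\vartheta(g(U+\tilde w)-g(U))\big)\mathbf 1_{\{t\le t_0\}}.
$$
By scaling, $\|k\|\le C\Gamma$ for every realisation.

By the Markov property, $Y=\Xi(U(t_0,\cdot))$ for a functional $\Xi$, and $\mathrm E\langle g(U^w),L\psi\rangle=\mathrm E\,\Xi(U(t_0,\cdot)+w)$. The Cauchy–Schwarz inequality and Lemma D.2 give
$$
|\mathrm E\langle g(U^w),L\psi\rangle|\le\mathrm E\big[\Xi(U(t_0,\cdot)+w)^2\mathcal E(k)\big]^{1/2}\,\mathrm E[\mathcal E(k)^{-1}]^{1/2}\le e^{C\Gamma^2}\|Y\|_2 .
$$

On $H$ we have three pathwise estimates:
$$
|U^w-U-S_{t-t_0}w|\lesssim\Gamma r^2,\qquad|S_{t-t_0}w_s-s^{1/2}|\lesssim r^2s^{-3/2},\qquad|S_{t-t_0}w_r-v|\lesssim r^{1/2}(r/s)^2 .
$$
The first is Gronwall's inequality in supremum norm. The second follows from $w_s=s^{1/2}$ on $H$ and $\|S_tw_s-w_s\|_\infty\le t\|w_s''\|_\infty$. For the third, the free and the Dirichlet heat flows differ by at most $r^{1/2}$ times the probability that Brownian motion travels distance $s/2$ within time $r^2$.

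All three errors are at most $C\Gamma\varepsilon^{3/2}r^{1/2}$. Since $g$ is Lipschitz,
$$
|\mathrm E\langle g(U+\sigma s^{1/2}+\tau v),L\psi\rangle|\le e^{C\Gamma^2}\|Y\|_2+C\Gamma\varepsilon^{3/2}r^2. \tag{B.3}
$$

**Step 4: Averaging over the shift.** The slope $\alpha=g(\Gamma s^{1/2})/(\Gamma s^{1/2})$ satisfies $|\alpha|\ge d-1/\Gamma$, because $b_\nu\le s^{1/2}$.

Let $Q\in\mathcal Q$. Expressing both sides through a primitive of $g$ shows that
$$
\frac1\Gamma\int_0^\Gamma\big[g(U+\sigma s^{1/2}+v)-g(U+\sigma s^{1/2})\big]\mathrm d\sigma=\frac1{\Gamma s^{1/2}}\int_0^v\big[g(U+\Gamma s^{1/2}+u)-g(U+u)\big]\mathrm du .
$$
The right-hand side differs from $\alpha v$ by at most
$$
\frac{v\,(2K(|U|+v)+b_\nu)}{\Gamma s^{1/2}},
$$
whose expectation on $H$ is at most $Cr^{1/2}/\Gamma$. Test against $L\psi$, and use $\langle v,L\psi\rangle=r^2$ together with (B.3) for $\tau=0,1$. This gives
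$$
2e^{C\Gamma^2}\|Y\|_2\ge\big(d-C/\Gamma-C\Gamma\varepsilon^{3/2}\big)r^2 .
$$

Let $Q\in\mathcal Q^*$. Now $\langle1,L\psi\rangle=r^{3/2}$ and $|g(U+\Gamma s^{1/2})-\alpha\Gamma s^{1/2}|\le K|U|$. Apply (B.3) with $\sigma=\Gamma$ and $\tau=0$, and use $r\le s$. This gives
$$
e^{C\Gamma^2}\|Y\|_2\ge\big(d\Gamma-C-C\Gamma\varepsilon^{3/2}\big)s^{1/2}r^{3/2}.
$$

Fix $\Gamma$ large. For all small $\varepsilon$ we obtain $\|Y\|_2\ge cr^2$ in the first case and $\|Y\|_2\ge cs^{1/2}r^{3/2}\ge cr^2$ in the second, with $c$ independent of $\varepsilon$. Since $r^{7/2}\le\varepsilon^{3/2}r^2$, we can fix $\varepsilon$ so small that (B.2) gives $\mathrm E\langle g(U),h\rangle\ge\|Y\|_2/2$. A constant multiple of $h$ is the required $h_Q$. ∎

### B.3. Proof of Lemma 2.7

We work under $\mathrm P_0$, where $U(z)=\xi(G_z)$. We may assume that $p$ is an even integer. All boxes in this proof lie in $B_j$.

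**Step 1: Projected derivatives.** Let $\Pi$ be the orthogonal projection of $L^2(\mathcal O)$ onto
$$
\mathcal H_j=\{h:Gh=0\text{ on }D\cap B_j\}=\{G_z:z\in D\cap B_j\}^\perp .
$$
Denote the Malliavin derivative by $\nabla$. The Gaussian Poincaré inequality [16, Proposition 3.1] states that $\mathrm E|Y-\mathrm EY|^p\le(p-1)^{p/2}\mathrm E\|\nabla Y\|^p$ for even $p$ and $Y\in\mathbb D^{1,p}$. The data in $B_j$ generate the same $\sigma$-algebra as the restriction of $\xi$ to $\mathcal H_j^\perp$. Applying the inequality to the independent restriction to $\mathcal H_j$ gives
$$
\|Y-\mathrm E[Y\mid\mathcal G_{D\cap B_j}]\|_p\lesssim\big\|\,\|\Pi\nabla Y\|\,\big\|_p .
$$

By the chain rule and the rule for differentiating Itô integrals [17, Section 1.3],
$$
\nabla J_j=2\int\chi_j\,(gg')(U(z))\,G_z\,\mathrm dz,\qquad\nabla A_j=\chi_jg(U)+\int\chi_j\,g'(U(z))\,G_z\,\xi(\mathrm dz).
$$
For $z\in Q\in\mathcal Q$ we have $\|\Pi G_z\|^2\lesssim r_Q$ by Lemma D.1(a). Indeed, either $r_Q=1$, or $Q$ contains a point $z'\in D$ and $\Pi G_z=\Pi(G_z-G_{z'})$. Hence $\int_{B_j}\|\Pi G_z\|^2\,\mathrm dz\lesssim e_j$. By Minkowski's inequality and the Burkholder–Davis–Gundy inequality in Hilbert space, the projections of both integrals have $L^p$-norm at most $Ce_j^{1/2}$.

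It remains to treat $\chi_jg(U)$. Put $F=\chi_jg(U)$ for $0<j<n$, and $F=\chi_j(g(U)-g(0))$ for $j\in\{0,n\}$. In the latter case the omitted term has norm at most $Cb_\nu$. In both cases $F$ vanishes at $x\in\{0,\ell\}$. It suffices to prove
$$
\big\|\,\|\Pi F\|\,\big\|_p^2\lesssim e_j. \tag{B.4}
$$

**Step 2: Decomposition into scales.** Extend $F$ oddly across $x=0,\ell$ and evenly across $t=0,1$. By Lemma D.1(a), the extension satisfies $\|F(z)\|_p\lesssim1$ and $\|F(z)-F(z')\|_p\lesssim|z-z'|^{1/2}$.

Take a smooth kernel $\kappa$ of integral one, even in $x$ and supported in $[-1/2,1/2]^2$. Put
$$
\kappa_k(t,x)=8^k\kappa(4^kt,2^kx),\qquad F_0=\kappa_0*F,\qquad F_k=(\kappa_k-\kappa_{k-1})*F\quad(k\ge1).
$$
On $\mathcal O$, each $F_k$ is supported in $B_j$ and vanishes at $x\in\{0,\ell\}$. We have $F=\sum_kF_k$. Since $\kappa_k-\kappa_{k-1}$ has integral zero,
$$
\|\partial_t^i\partial_x^mF_k(z)\|_p\lesssim2^{k(2i+m-1/2)},\qquad2i+m\le2. \tag{B.5}
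$$

Let $\Omega_k$ be the union of those $Q\in\mathcal Q$ with $r_Q\ge2^{-k}$. It is a union of boxes of size $2^{-k}$. Let $\Omega_k'$ consist of these boxes and their neighbours of the same size, so that $|\Omega_k'|\le9|\Omega_k|$. Choose smooth functions $\phi_k$ on $\mathcal O$ with $\mathbf 1_{\Omega_k}\le\phi_k\le\mathbf 1_{\Omega_k'}$ and $|\partial_t^i\partial_x^m\phi_k|\lesssim2^{k(2i+m)}$. Split
$$
F=F^\flat+F^\sharp,\qquad F^\flat=\sum_k\phi_kF_k,\qquad F^\sharp=\sum_k(1-\phi_k)F_k .
$$
The second sum is finite, since $\Omega_k=B_j$ for large $k$.

**Step 3: Fine scales.** A sum of distinct powers $2^{-k/2}$ is comparable to its largest term. Thus (B.5) gives $\|F^\flat(z)\|_p^2\lesssim\sum_k2^{-k}\mathbf 1_{\Omega_k'}(z)$. By Minkowski's inequality,
$$
\big\|\,\|F^\flat\|\,\big\|_p^2\lesssim\sum_k2^{-k}|\Omega_k|\lesssim\sum_{\mathcal Q}r_Q|Q|\lesssim e_j .
$$

**Step 4: Coarse scales.** Let $h\in\mathcal H_j$ with $\|h\|\le1$, and put $u=Gh$. Write $L^*=-\partial_t-\partial_x^2$. Both $u$ and $F^\sharp$ vanish at $x\in\{0,\ell\}$, and $u(0,\cdot)=0$. Integration by parts gives
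$$
\langle F^\sharp,h\rangle=\langle L^*F^\sharp,u\rangle+\int_0^\ell F^\sharp(1,x)\,u(1,x)\,\mathrm dx .
$$
For a box of either family put $N_Q^2=\int_Q(u_t^2+u_{xx}^2)$ if $r_Q<1$, and $N_Q=1$ otherwise. Lemmas 2.5(b), D.3 and D.1(a),(b) show that
$$
\sup_Q|u|\lesssim r_Q^{1/2}N_Q,\qquad\sum_{\mathcal Q}N_Q^2+\sum_{\mathcal Q^*}N_Q^2\lesssim1 .
$$
Apply the Cauchy–Schwarz inequality to the sums over boxes and take the supremum over $h$. This yields
$$
\|\Pi F^\sharp\|^2\lesssim\sum_{\mathcal Q}r_Q\Big(\int_Q|L^*F^\sharp|\Big)^2+\sum_{\mathcal Q^*}r_Q\Big(\int_{E_Q}|F^\sharp(1,x)|\,\mathrm dx\Big)^2. \tag{B.6}
$$

Inside $Q\in\mathcal Q$, only the terms with $2^{-k}>r_Q$ contribute to $F^\sharp$. Hence $\|L^*F^\sharp(z)\|_p\lesssim r_Q^{-3/2}$ there. Moreover, (B.5) and the zero boundary values of $F_k$ give
$$
\|F^\sharp(1,x)\|_p\lesssim\sum_k\min\big(2^{-k/2},2^{k/2}\omega(x)\big)\lesssim\omega(x)^{1/2}.
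$$
The $L^{p/2}$-norm of the right-hand side of (B.6) is therefore at most a constant times $\sum_{\mathcal Q}r_Q^4+\sum_{\mathcal Q^*}r_Q^3\omega_Q$. Together with Step 3, this proves (B.4). ∎

### B.4. Proof of Lemma 2.8

**Step 1: Local comparison.** Let $w=U-\bar U$. Take a smooth spatial cut-off $\chi$ which equals one on $B_j$ and vanishes at distance one from it, with derivatives bounded by constants. Put
$$
h=L(\chi w)=\chi\vartheta g(U)-2\chi'w_x-\chi''w .
$$
On $B_j$ the field $U$ equals $\bar U+Gh$, which is the linear solution driven by $\xi+h$.

We have $|Lw|\lesssim|w|+1+|\bar U|$. Lemma D.1(c) with $\phi(x)=e^{-|x-j\lambda|}$ gives
$$
\|h\|^2\lesssim1+\int_{\mathcal O}\phi^2\bar U^2 .
$$
The variables $\bar U(z)$ are centred Gaussian with bounded variance, and $\int_{\mathcal O}\phi^2\le1$. By Jensen's inequality, $\mathrm Ee^{c\|h\|^2}\le C$. For a sufficiently small constant $\eta>0$, the Cauchy–Schwarz inequality then yields
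$$
\mathrm E[\mathcal E(h)^{-\eta}]\le\mathrm E\big[e^{2\eta\xi(h)-2\eta^2\|h\|^2}\big]^{1/2}\,\mathrm E\big[e^{(2\eta^2+\eta)\|h\|^2}\big]^{1/2}\le C .
$$
Put $a=1+1/\eta$. For a non-negative function $\Phi$ of the field on $B_j$, Hölder's inequality and Lemma D.2 give
$$
\mathrm E_\vartheta[\Phi]\le\mathrm E\big[\Phi(\bar U+Gh)^a\mathcal E(h)\big]^{1/a}\,\mathrm E[\mathcal E(h)^{-\eta}]^{1-1/a}\lesssim\mathrm E_0[\Phi^a]^{1/a}.
$$
This proves (a).

**Step 2: Mixing in space.** Poincaré inequalities give spatial decorrelation of Lipschitz functionals [3]. To cover all measurable functionals we use a Girsanov coupling, an idea known from ergodicity in time [13].

Let $k\ge3$ and $k\le m\le\ell-k$. Let $V$ solve the equation with the same noise and an additional zero boundary condition at $x=m$. Its parts to the left and right of $m$ are independent.

Away from $x=m$, the difference $w=U-V$ solves $Lw=\vartheta(g(U)-g(V))$. By local parabolic regularity, $w_t$ and $w_{xx}$ are square integrable there. Apply Lemma D.1(c) with
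$$
\phi(x)=e^{|x-m|}\min\big(1,(|x-m|-1)_+\big).
$$
Since $U$ and $V$ have bounded second moments,
$$
\mathrm E\int_{\mathcal O}\phi^2(w^2+w_x^2)\lesssim\mathrm E\int_{|x-m|\le2}w^2\lesssim1 .
$$

Take a smooth cut-off $\chi$ which is zero for $|x-m|\le k-1$ and one for $|x-m|\ge k$. Then $\tilde V=V+\chi w$ solves the equation for $V$ with noise $\xi+h$, where
$$
h=\vartheta\big[(1-\chi)g(V)+\chi g(U)-g(\tilde V)\big]-2\chi'w_x-\chi''w .
$$
This field is supported in $k-1\le|x-m|\le k$, and $|h|\lesssim|w|+|w_x|$. Hence $\mathrm E\|h\|^2\lesssim e^{-2k}$. By Lemma D.2, the laws of $\tilde V$ and $V$ are within $Ce^{-k}$ in total variation.

Now $\tilde V=U$ for $|x-m|\ge k$. So the strong mixing coefficient $\alpha$ between $U|_{x\le m-k}$ and $U|_{x\ge m+k}$ is at most $Ce^{-k}$.

**Step 3: Moments of sums.** Davydov's inequality [6, Section 1.2] states that $|\operatorname{Cov}(Y,Y')|\le8\alpha^{1/2}\|Y\|_4\|Y'\|_4$ for variables measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$. Thus
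$$
|\operatorname{Cov}_\vartheta(Y_i,Y_j)|\lesssim e^{-c|i-j|}\|Y_i\|_4\|Y_j\|_4,
$$
and summation gives (b).

For (c) we use the classical largest-gap argument, see [6]. Expand the product, order the $k$ indices, and split them at their largest gap $q$. There are $O(\ell(q+1)^k)$ tuples with a given $q$. For each of them, factorising the expectation across the gap costs $O(e^{-cq})$. The total error is $O(\ell)$.

A factor consisting of a single variable has mean zero. This settles $k=2,3$. For $k=4$ only products of two covariances remain, and their absolute values sum to $O(\ell^2)$. ∎

### B.5. Proof of Theorem 2.3

Take $\nu_0$ so small that $I\sim\ell$. Let $Y_\tau$ be a polynomial in $\tau$ whose random coefficients have moments of all orders, bounded over the laws $\mathrm P_\tau$, $\tau\in\Theta$. The form of the likelihood and Fubini's theorem give
$$
\frac{\mathrm d}{\mathrm d\tau}\mathrm E_\tau[Y_\tau]=\mathrm E_\tau[\partial_\tau Y_\tau+Y_\tau M_\tau], \tag{B.7}
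$$
first in integrated form. The right-hand side is again of the same type, so these expectations are smooth in $\tau$.

**Step 1: The lower bound.** We use the van Trees argument [12]. Projection onto $\Theta$ does not increase the risk, so let $T$ take values in $\Theta$. Fix a squared-cosine probability density $q$ on $\Theta$ vanishing at its endpoints. Integrating the derivative of $q(\tau)\mathrm E_\tau[T-\tau]$ gives
$$
1=\int_\Theta\mathrm E_\tau\Big[(T-\tau)\big(q'(\tau)+q(\tau)\mathrm E_\tau[M_\tau\mid\mathcal G_D]\big)\Big]\mathrm d\tau .
$$
By the Cauchy–Schwarz inequality,
$$
1\le\sup_\tau I(\tau)\mathrm E_\tau[(T-\tau)^2]\cdot\int_\Theta\frac{q'^2/q+qI_D}{I}\,\mathrm d\tau .
$$
Theorem 2.1 bounds the last integral by $1-c\gamma(D)+C/\ell$. Since $1/x\ge2-x$ for $x>0$, part (a) follows.

**Step 2: The bias function.** Put $\bar\gamma=\gamma(D)+\nu$ and
$$
R_\tau=Z(\tau)-M_\tau=(\hat A-A)-\tau(\hat J-J)-\beta(\tau).
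$$
This variable is centred under $\mathrm P_\tau$. By (2.1) and Lemmas 2.7 and 2.8(a),
$$
\mathrm E_\tau[R_\tau^2]\lesssim\ell\bar\gamma,\qquad\mathrm E_\tau|\hat J-J|\lesssim\sum_je_j^{1/2}\lesssim\ell\bar\gamma^{1/2}. \tag{B.8}
$$
Differentiate $\beta(\tau)=\mathrm E_\tau[(\hat A-A)-\tau(\hat J-J)]$ by (B.7). Since $M_\tau$ and $M_\tau^2-J$ are centred,
$$
\beta'(\tau)=\mathrm E_\tau[R_\tau M_\tau]-\mathrm E_\tau[\hat J-J],
$$
$$
\beta''(\tau)=\mathrm E_\tau[R_\tau M_\tau^2]-\operatorname{Cov}_\tau(R_\tau,J)-2\operatorname{Cov}_\tau(\hat J-J,M_\tau).
$$
The variables $A_j,J_j,\hat A_j,\hat J_j$ have bounded moments of every order under $\mathrm P_0$. By Lemma 2.8(a), the same holds under $\mathrm P_\tau$. Hence (B.8) and Lemma 2.8(c) give
$$
\sup_\Theta|\beta'|\lesssim\ell\bar\gamma^{1/2},\qquad\sup_\Theta|\beta''|\lesssim\ell. \tag{B.9}
$$

**Step 3: The risk.** Fix $\vartheta$ and abbreviate
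$$
Z=Z(\vartheta),\quad M=M_\vartheta,\quad I=I(\vartheta),\quad J^c=\hat J-\mathrm E_\vartheta\hat J,\quad\epsilon=\tilde\vartheta-\vartheta .
$$
By Step 2,
$$
\mu:=\mathrm E_\vartheta[ZM]=\mathrm E_\vartheta\hat J+\beta'(\vartheta).
$$
Choose $\gamma_0,\nu_0$ so small that $|\mathrm E_\vartheta\hat J-I|+\sup|\beta'|\le I/4$. In particular, $\mu\ge3I/4$. Lemma 2.8(c) gives $\|Z\|_4+\|J^c\|_4\lesssim\ell^{1/2}$. So the event $\mathcal A=\{|J^c|\le I/4\}$ satisfies $\mathrm P_\vartheta(\mathcal A^c)\lesssim\ell^{-2}$.

On $\mathcal A$ we have $-Z'(\tau)=\hat J+\beta'(\tau)\ge I/2$ throughout $\Theta$. Either $Z(\cdot)$ has a zero in $\Theta$, or it has constant sign. In both cases $|Z-Z(\tilde\vartheta)|\le|Z|$. It follows that $|\epsilon|\le2|Z|/I$ on $\mathcal A$. With (B.9) we obtain there
$$
\mu|\epsilon|\le|Z|+|J^c||\epsilon|+C\ell\epsilon^2\le|Z|+C\ell^{-1}(|J^c||Z|+Z^2).
$$
Therefore $\|\epsilon\mathbf 1_{\mathcal A}\|_2\le(\|Z\|_2+C)/\mu$.

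Projecting $M$ onto the line spanned by $Z$ gives
$$
I-\frac{\mu^2}{\|Z\|_2^2}=\min_{x\in\mathbb R}\|M-xZ\|_2^2\le\|R_\vartheta\|_2^2\lesssim I\bar\gamma .
$$
After decreasing $\gamma_0,\nu_0$ if necessary, this shows $I\|Z\|_2^2/\mu^2\le1+C\bar\gamma$. Since $\Theta$ is bounded, $\mathcal A^c$ contributes $O(1/\ell)$ to the normalised risk. Altogether,
$$
I\,\mathrm E_\vartheta[\epsilon^2]\le1+C\bar\gamma+C\ell^{-1/2},
$$
which is (b).

**Step 4: Comparison with the MLE.** Let $\vartheta$ be interior. With probability tending to one, $\mathcal A$ occurs and $\tilde\vartheta$ is interior, so that $Z(\tilde\vartheta)=0$. For some intermediate point $\tau^*$ we then have
$$
\tilde\vartheta-\vartheta=\frac{M+R_\vartheta}{\hat J+\beta'(\tau^*)},\qquad\hat\vartheta-\vartheta=\frac MJ .
$$
Lemma 2.8(b) gives $J/I\to1$ in probability. By (B.8) and (B.9), the numerators differ by $O_{\mathrm P}((\ell\bar\gamma)^{1/2})$ and the denominators by $O_{\mathrm P}(\ell\bar\gamma^{1/2})$. Both denominators are at least $I/2$ with probability tending to one, and $M=O_{\mathrm P}(\ell^{1/2})$. This proves (c). ∎

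### B.6. Proof of Corollary 2.4

We have $\rho_D(t,y)\ge\rho_D(1,y)/2$ whenever $1-t\le\rho_D(1,y)^2/4$. Hence $\int\rho_D(1,y)^3\,\mathrm dy\le8\iint\rho_D$, and (i) is equivalent to $\gamma(D_\nu)\to0$. Theorems 2.1 and 2.3 now show that (i), (ii) and (iii) are equivalent, and that they imply (iv) for $\tilde\vartheta$.

Assume (iv), and put $S=M_\vartheta/\sqrt I$ and $S'=\sqrt I(T_\nu-\vartheta)$. Since $J/I\to1$, we have $S-S'\to0$ in probability. Lemma 2.8(c) gives $\|S\|_4\lesssim1$. Denote truncation to $[-x,x]$ by $[\cdot]_x$. By (1.2),
$$
\limsup_{\nu\to0}\,(1-I_{D_\nu}/I)^{1/2}\le\limsup_{\nu\to0}\|S-[S']_x\|_2\le\limsup_{\nu\to0}\|S-[S]_x\|_2\lesssim1/x .
$$
Letting $x\to\infty$ proves (ii).

Finally, $J/I\to1$ and the martingale central limit theorem give $\sqrt I(\hat\vartheta-\vartheta)\xrightarrow{d}N(0,1)$, as in [11]. Under (i), (B.8) gives $\hat J/I\to1$ in probability. Theorem 2.3(c) and Slutsky's lemma complete the proof. ∎

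## Appendix C: Proofs for Section 3

*Proof of Proposition 3.1.* For $r\le1$, the subset $\{\rho_D<r\}$ of $[0,1]^2$ has measure at most $4Nr^3\sqrt\nu$. The choice $r=1\wedge(8N\sqrt\nu)^{-1/3}$ gives $\gamma(D)\ge r/2$.

Conversely, the equidistant grid with $\lceil r^{-2}\rceil$ time steps and $\lceil(r\sqrt\nu)^{-1}\rceil$ space steps has at most $9r^{-3}\nu^{-1/2}$ points. By Lemma 1.3, its mean gap is at most $Cr$. If $N\sqrt\nu\ge9$, take $r=(9/(N\sqrt\nu))^{1/3}$. Otherwise use $\gamma(D)\le2$. ∎

*Proof of Proposition 3.2.* Write $U_k=U(t_k,\cdot)$, and take inner products in $L^2(0,\ell)$. The estimator keeps its form under rescaling, and its denominator is $O_{\mathrm P}(\ell)$.

We have $\mathrm E[U_{k+1}\mid\mathcal F_{t_k}]=e^{\vartheta\delta}S_\delta U_k$. Hence the numerator of $\hat\vartheta^{\rm disc}-\vartheta$ is the sum of a martingale with variance $O(\ell)$ and of
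$$
\sum_k\big\langle U_k,\big((e^{\vartheta\delta}-1)S_\delta-\vartheta\delta\big)U_k\big\rangle\ge|\vartheta|\,Y,\qquad Y=\delta\sum_k\langle U_k,(1-S_\delta)U_k\rangle .
$$
The hypothesis thus forces $Y=O_{\mathrm P}(\ell^{1/2})$.

Consider the Fourier modes with eigenvalues $\lambda_i=(\pi i/\ell)^2\ge1/\delta$. At times $t_k\ge\delta$ their variances are at least $c/\lambda_i$. Therefore
$$
\mathrm EY\gtrsim\sum_{\lambda_i\ge1/\delta}\lambda_i^{-1}\gtrsim\ell\sqrt\delta .
$$
As a non-negative quadratic form in centred Gaussian variables, $Y$ satisfies $\mathrm EY^2\le3(\mathrm EY)^2$. The Paley–Zygmund inequality gives $\mathrm P(Y\ge\mathrm EY/2)\ge1/12$. So $\ell\sqrt\delta=O(\ell^{1/2})$, that is, $\delta=O(\nu^{1/2})$. ∎

## Appendix D: Technical tools

The following facts are standard. We include their short proofs because we need constants that are uniform in $\ell\ge1$.

**D.1 Lemma.**

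*(a) $\|G_z-G_{z'}\|^2\lesssim|z-z'|$ and $\|G_z\|^2\lesssim s(z)$. For $\vartheta\in\Theta\cup\{0\}$ and $p\ge1$, $\|U(z)\|_p\lesssim s(z)^{1/2}$.*

*(b) $u=Gh$ satisfies $\|u_t\|^2+\|u_{xx}\|^2\le\|h\|^2$.*

*(c) Let $\phi\ge0$ be Lipschitz on $[0,\ell]$ with $|\phi'|\lesssim\phi+\mathbf 1_E$ for a measurable set $E$. Let $w$ have zero initial and boundary values. Suppose that, on the support of $\phi$, the derivatives $w_t,w_{xx}$ are square integrable and $|Lw|\lesssim|w|+q$. Then*
$$
\int_{\mathcal O}\phi^2(w^2+w_x^2)\lesssim\int_{\mathcal O}\phi^2q^2+\int_{[0,1]\times E}w^2 .
$$

*Proof.* (a) The increments of $\bar U$ have no larger variance than those of the stationary linear solution. In space, that solution is a Brownian bridge divided by $\sqrt2$, which gives the bound $|x-x'|/2$. In time, the sine expansion gives the bound
$$
\frac2\ell\sum_{i\ge1}\min\big(|t-t'|,(\ell/\pi i)^2\big)\lesssim|t-t'|^{1/2}.
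$$
The bound on $\|G_z\|$ follows because $G_z=0$ for $t=0$ and for $x\in\{0,\ell\}$.

Gronwall's inequality gives $\sup_z\|U(z)\|_p\lesssim1$, and hence $\|U(z)-\bar U(z)\|_p\lesssim\langle G_z,1\rangle$. By the reflection principle,
$$
\langle G_z,1\rangle\lesssim\int_0^t\min\big(1,u^{-1/2}(x\wedge(\ell-x))\big)\,\mathrm du\lesssim s(z).
$$

(b) Integration by parts gives $\|h\|^2=\|u_t\|^2+\|u_{xx}\|^2+\int_0^\ell u_x(1,x)^2\,\mathrm dx$.

(c) Multiply $Lw$ by $\phi^2w$ and integrate in space. Young's inequality gives
$$
\frac{\mathrm d}{\mathrm dt}\int\phi^2w^2+\int\phi^2w_x^2\le4\int\phi'^2w^2+2\int\phi^2|w||Lw| .
$$
Gronwall's inequality concludes the proof. ∎

The solutions considered above are pathwise functions of the noise, because the noise is additive and $g$ is Lipschitz. The next lemma therefore applies to their functionals. The entropy bound in its proof goes back to Föllmer [9].

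**D.2 Lemma.** *Let $h$ be adapted with $\|h\|<\infty$ almost surely. For measurable $\Phi\ge0$,*
$$
\mathrm E[\Phi(\xi+h)\mathcal E(h)]\le\mathrm E[\Phi(\xi)],
$$
*with equality if $\|h\|$ is bounded. The laws of $\xi+h$ and $\xi$ are within $\frac12(\mathrm E\|h\|^2)^{1/2}$ in total variation.*

*Proof.* For bounded $\|h\|$, the identity is Girsanov's theorem [7, Chapter 10]. In general, stop $h$ when its norm reaches $m$, restrict the left-hand side to $\{\|h\|<m\}$, and let $m\to\infty$.

For the last claim assume $\mathrm E\|h\|^2<\infty$. For bounded $\Phi$, the first part and Jensen's inequality give
$$
\log\mathrm E[e^{\Phi(\xi)}]\ge\mathrm E[\Phi(\xi+h)]-\tfrac12\mathrm E\|h\|^2 .
$$
By the variational formula for relative entropy, the law of $\xi+h$ has entropy at most $\frac12\mathrm E\|h\|^2$ relative to the law of $\xi$. Pinsker's inequality gives the claim. ∎

**D.3 Lemma.** *Let $u$ be continuous on a box $Q$, with $u_t,u_{xx}\in L^2(Q)$. Suppose that $u$ vanishes at two points of $Q$ whose spatial coordinates differ by at least half its width. Then*
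$$
\sup_Q|u|^2\lesssim r_Q\int_Q(u_t^2+u_{xx}^2).
$$

*Proof.* By parabolic scaling it suffices to consider the unit square. Let $N^2$ denote the integral on the right, and put $\bar u(x)=\int_0^1u(t,x)\,\mathrm dt$. Since $\|\bar u''\|_{L^2}\le N$, the function $\bar u$ is uniformly within $N$ of an affine function $P(x)$.

The difference $u-\bar u$ has norm at most $CN$ in $H^1(0,1;L^2)\cap L^2(0,1;H^2)$. This space embeds into $C([0,1];H^1)$, and hence into $C([0,1]^2)$. Thus $\sup|u-P|\lesssim N$. In particular, $|P|\lesssim N$ at two points at distance at least $1/2$, so $\sup|P|\lesssim N$. ∎

## References

[1] R. Altmeyer and S. Gaudlitz. Nonparametric Bayesian inference for stochastic reaction-diffusion equations. arXiv:2507.06857.

[2] B. M. Bibby and M. Sørensen. Martingale estimation functions for discretely observed diffusion processes. *Bernoulli* 1 (1995).

[3] L. Chen, D. Khoshnevisan, D. Nualart and F. Pu. Spatial ergodicity for SPDEs via Poincaré-type inequalities. arXiv:1907.11553.

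[4] I. Cialenco, F. Delgado-Vences and H.-J. Kim. Drift estimation for discretely sampled SPDEs. arXiv:1904.10884.

[5] D. Dacunha-Castelle and D. Florens-Zmirou. Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* 19 (1986).

[6] P. Doukhan. *Mixing: Properties and Examples.* Springer, 1994.

[7] G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*, 2nd ed. Cambridge University Press, 2014.

[8] C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161 (2005).

[9] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[10] S. Gaudlitz. Non-parametric estimation of the reaction term in semi-linear SPDEs with spatial ergodicity. arXiv:2307.05457.

[11] S. Gaudlitz and M. Reiß. Estimation for the reaction term in semi-linear SPDEs under small diffusivity. arXiv:2203.10527. Numbering and quoted conditions refer to the version of March 2022.

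[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).

[13] M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probab. Theory Related Fields* 124 (2002).

[14] F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. arXiv:1910.01004.

[15] F. Hildebrandt and M. Trabs. Nonparametric calibration for stochastic reaction-diffusion equations based on discrete observations. arXiv:2102.13415.

[16] I. Nourdin, G. Peccati and G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257 (2009).

[17] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[18] G. Pasemann and M. Reiß. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

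[19] Y. Tonaki, Y. Kaino and M. Uchida. Small diffusivity asymptotics for a linear parabolic SPDE in two space dimensions. arXiv:2404.02513.
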